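\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rk}{\operatorname{rk}}

\title{\textbf{On the Rate of Decay of the Density of Codes over Finite Rings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a dichotomy for every property of codes over a finite commutative ring that passes to subcodes, such as a lower bound on the distance in an arbitrary metric. Let $q$ be the smallest size of a residue field, $M$ the ambient module and $j\ge2$. Either the property holds for most codes with $j$ generators inside some submodule of index less than $q^t$, or its density for $k=j+t$ generators is at most $q^{-t(t+1)/2}(k\log_2|M|)^{O(t)}$. The constant $1/2$ is optimal. We apply this to the Hamming, Lee, homogeneous and rank metrics over finite chain rings, and to counting semifields.
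\end{abstract}

\section{Introduction}
The density of a class of codes is the probability that a random code belongs to it. Gruica and Ravagnani \cite{GR} showed by a second moment argument that a subspace which is expected to contain $\mu$ forbidden lines avoids all of them with probability at most $1/(1+\mu)$. They deduced that Maximum Rank Distance (MRD) codes are sparse over large fields, apart from a few small parameters. The method was carried over to other metrics and degrees of linearity in \cite{GHRW}. Horlemann, Weger and Willenborg \cite{HWW} took it up for free codes over finite chain rings, for metrics that do not increase under scalar multiplication, a condition that the Lee metric violates. The threshold region itself has been described for the Hamming metric in \cite{HHLT} and for the rank metric in \cite{ADKL}.

These works locate the rank at which good codes become sparse, but say little about how sparse they then are. At $t$ dimensions past the threshold the second moment gives about $q^{-t}$, and the geometric approach of \cite{ADKL} gives the same order. Estimating the true size is Problem~A of \cite{GRSZ}, and the rate of decay is also raised in \cite{ADKL}. For a general metric $q^{-t}$ cannot be improved: if a hyperplane contains no short word, then all of its subcodes are good.

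In this paper we show that submodules are the \emph{only} reason for slow decay. Our main result, Theorem~\ref{thm:main}, holds for any finite module over any finite commutative ring, and for any property that is inherited by subcodes. If the density falls by a factor $\lambda$ from rank $k-1$ to rank $k$, then the property becomes dense inside one fixed submodule of index at most $4\lambda$, once the rank is lowered by $\log_q\lambda$ plus a logarithmic term. When no such submodule exists, the successive factors are therefore about $q,q^2,q^3,\dots$, and the density decays like $q^{-t^2/2}$. Totally singular subspaces of a quadratic form show that this is optimal. In this sense self-orthogonality is the cheapest constraint on a code that is not explained by a submodule.

The theorem has the following consequences.
\begin{itemize}
\item Over a fixed local ring and for every translation-invariant metric, it determines the logarithm of the density up to a constant factor and a term $O(n\log n)$, provided one allows an arbitrarily small change of rate (Theorem~\ref{thm:two}).
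\item For every additive weight, exceeding the typical rank and distance by $t$ costs a factor of about $q^{-t^2/2}$. Free codes over a chain ring whose rate exceeds the Gilbert--Varshamov (GV) rate by a constant have density $q^{-\Omega(n^2)}$ in the Hamming, Lee and homogeneous metrics (Section~\ref{sec:add}).
\item In the rank metric, for $q\to\infty$, the bound $O(q^{-t})$ of \cite{GR,ADKL} improves to $q^{-t(t+1)/2+o(1)}$. There are at most $q^{5n^3/6+O(n^2\log n)}$ semifields of dimension $n$ over $\F_q$ (Section~\ref{sec:rank}). We are not aware of an earlier bound of the form $q^{(1-c)n^3}$ over a fixed field.
\end{itemize}

Over fields, restrictions to subspaces and quotients are known to be the obstructions to expansion and hypercontractivity in the Grassmann and bilinear schemes \cite{KMS,EKL1,EKL2}. These are the closest structural results that we know of. Our proof does not use them. It is elementary, which is what allows for rings and for the exact constant. It borrows the extraction of an expander by an extremal choice \cite{KS,SS}, and the principle that a nearly translation-invariant distribution is close to a uniform distribution on a subgroup, which goes back to \cite{Fournier}.

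\section{Preliminaries}
Let $R$ be a finite commutative ring with identity, let $q$ be the smallest size of a residue field of $R$, and let $M\neq0$ be a finite $R$-module. We view $g\in M^k$ as a column of $k$ generators of a code, on which $G_k:=\GL_k(R)$ acts from the left, and we write $g_{\le i}$ for its first $i$ entries. A set, function or distribution on $M^k$ is \emph{invariant} if it is preserved by $G_k$. The total variation distance is denoted by $\TV$.

A \emph{hereditary family} is a sequence of invariant sets $\mF_k\subseteq M^k$ such that $g\in\mF_k$ implies $g_{\le k-1}\in\mF_{k-1}$. Every class of submodules that is closed under taking submodules gives such a family. For a submodule $U\subseteq M$ we put
\[
p_k(U):=\frac{|\mF_k\cap U^k|}{|U|^k},\qquad p_k:=p_k(M),\qquad
z_k:=\min\Big\{\log_q[M:U]\ :\ p_k(U)\ge\tfrac9{10}\Big\},
\]
with $z_k=\infty$ if no submodule qualifies. Thus $z_k$ measures how far the ambient module has to be cut down before the family becomes dense in rank $k$.

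For a translation-invariant distance $D$ on $M=R^n$ and $d>0$, the sets
\begin{equation}\label{eq:family}
\mF_k=\{g\in M^k: D(ag,0)\ge d\text{ for all nonzero rows }a\in R^k\}
\end{equation}
form a hereditary family. Its members are the bases of the free codes of minimum distance at least $d$. Let $\delta^D(k,d)$ be the proportion of these codes among all free codes of rank $k$. If $R$ is local, a uniform $k$-tuple is linearly independent with probability $\prod_{i<k}(1-q^{i-n})>1/4$, so that
\begin{equation}\label{eq:compare}
p_k\le\delta^D(k,d)\le4p_k .
\end{equation}

We use Cheeger's inequality in the following form.

\begin{proposition}[\cite{LS,SJ}]\label{prop:cheeger}
Let $(X,X')$ be a pair of random variables on a finite set with the same law as $(X',X)$, and let $h>0$. Suppose that $\PP(X\in S,X'\notin S)\ge h\,\PP(X\in S)$ whenever $\PP(X\in S)\le1/2$. Then $h^2\Var u(X)\le\E(u(X)-u(X'))^2$ for every real function $u$.
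\end{proposition}

The next lemma says that a random hyperplane of a code is a good sample of its subcodes. It is the source of the constant $1/2$.

\begin{lemma}\label{lem:sample}
Let $2\le j<k$ and $f:M^{j-1}\to[0,1]$. For $x\in M^{k-1}$ and $g\in M^k$ define
\[
f'(x):=\E_{A\in G_{k-1}}f\big((Ax)_{\le j-1}\big),\qquad f''(g):=\E_{A\in G_k}f\big((Ag)_{\le j-1}\big).
\]
For every $g$ and uniform $A\in G_k$, the variable $f'((Ag)_{\le k-1})$ has mean $f''(g)$ and variance at most $q^{j-k}$.
\end{lemma}
\begin{proof}
Let $Z$ consist of the first $j-1$ rows of $A$, and let $H\subseteq R^k$ be the span of its first $k-1$ rows. Given $H$, these $k-1$ rows form a uniform basis of $H$. Hence our variable equals $\E[f(Zg)\mid H]$, which gives the mean. Let $T$ be the conditional expectation from functions of $Z$ to functions of $H$. It suffices to show that all eigenvalues of $TT^*$ on functions of mean zero are at most $q^{j-k}$. The ring $R$ is a product of local rings and $TT^*$ is the tensor product of the corresponding operators, so we may assume that $R$ is local.

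We have $\langle u,TT^*u\rangle=\E\,u(H)u(H')$, where $H,H'$ are conditionally independent copies given $Z$. Let $\mathcal E$ be the event that $H$ and $H'$ have the same reduction over the residue field. Given $Z$, each reduction is a uniform hyperplane through a fixed subspace of dimension $j-1$. Therefore
\[
\PP(\mathcal E\mid H)=\frac{q-1}{q^{k-j+1}-1}\le q^{j-k},
\]
and the Cauchy--Schwarz inequality gives $\E[u(H)u(H');\mathcal E]\le q^{j-k}\,\E u(H)^2$.

Two linear forms with independent reductions extend to a basis, so $G_k$ is transitive on pairs of free hyperplanes with distinct reductions. Outside $\mathcal E$, the pair $(H,H')$ is thus uniform among such pairs. If $u$ has mean zero, its averages $\bar u_c$ over the reduction classes sum to zero. Then $\sum_{c\ne c'}\bar u_c\bar u_{c'}\le0$, so the complement of $\mathcal E$ contributes at most $0$.
\end{proof}

\section{Bounding the Density}
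The following is our main result.

\begin{theorem}\label{thm:main}
Let $(\mF_k)$ be a hereditary family, $2\le j<k$ and $0<\varepsilon<1$. Assume $p_k>0$, and put $\lambda:=p_{k-1}/p_k$ and $L:=k\log_2|M|$. If
\[
q^{k-j}\ \ge\ 2^{49}\,\varepsilon^{-5}L^2\lambda,
\]
then there is a submodule $U\subseteq M$ with
\[
[M:U]\le4\lambda\qquad\text{and}\qquad p_j(U)\ge1-\varepsilon .
\]
\end{theorem}

The proof has three steps. We first pass to a subfamily that is well connected. In it, one generator turns out to be almost independent of $j-1$ others. Finally, an invariant distribution with this property is almost uniform on a power of a submodule. Throughout we set
\[
\alpha:=\varepsilon/432,\qquad d_0:=\alpha|M|/\lambda .
\]
Since $33\cdot432^5<2^{49}$, the hypothesis gives
\begin{equation}\label{eq:hyp}
33L^2\lambda\,q^{j-k}\le\alpha^5 .
\end{equation}
For $\mH\subseteq M^k$ and $x\in M^{k-1}$ let $d_\mH(x):=|\{y\in M:(x,y)\in\mH\}|$.

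\begin{lemma}\label{lem:expander}
There is a nonempty invariant set $\mH\subseteq\mF_k$ such that
\begin{enumerate}
\item[(i)] $\sum_x\min\{d_\mH(x),d_0\}\le3\alpha|\mH|$;
\item[(ii)] for $g$ uniform in $\mH$, every invariant function $u$ on $\mH$ and every function $v$ on $M^{k-1}$,
\[
\Var u(g)\le32L^2\alpha^{-2}\,\E\big(u(g)-v(g_{\le k-1})\big)^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $c(\mH):=\alpha|\mH|+\sum_x\min\{d_\mH(x),d_0\}$. Among the nonempty invariant subsets of $\mF_k$, choose $\mH$ to minimize $c(\mH)/|\mH|^{1-1/L}$. By heredity,
\[
c(\mF_k)\le\alpha|\mF_k|+d_0|\mF_{k-1}|=2\alpha|\mF_k| .
\]
As $|\mF_k|\le2^L$, we obtain $c(\mH)/|\mH|\le2\alpha|\mF_k|^{1/L}\le4\alpha$, which is (i).

Let $\mS\subseteq\mH$ be invariant with $0<\sigma:=|\mS|/|\mH|\le1/2$, and let $\mS':=\mH\setminus\mS$. Minimality gives $c(\mS)\ge2^{1/L}\sigma\,c(\mH)$ and $c(\mS')\ge(1-\sigma)c(\mH)$. Moreover,
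\[
\min\{a,d_0\}+\min\{b,d_0\}-\min\{a+b,d_0\}\le\min\{a,b\}\qquad(a,b\ge0).
\]
Hence
\[
\sum_x\min\{d_\mS(x),d_{\mS'}(x)\}\ge c(\mS)+c(\mS')-c(\mH)\ge(2^{1/L}-1)\,\sigma\,c(\mH)\ge\frac{\alpha|\mS|}{2L}.
\]
Let $g'$ be uniform among the elements of $\mH$ that share their first $k-1$ entries with $g$. Then
\[
\PP(g\in\mS,\ g'\notin\mS)=\frac1{|\mH|}\sum_{x:\,d_\mH(x)>0}\frac{d_\mS(x)d_{\mS'}(x)}{d_\mH(x)}\ge\frac{\alpha\sigma}{4L}.
\]
We apply Proposition~\ref{prop:cheeger} to the orbits of $g$ and $g'$, with $h=\alpha/(4L)$. This gives (ii), because
\[
\E(u(g)-u(g'))^2=2\,\E\Var\big(u(g)\mid g_{\le k-1}\big)\le2\,\E\big(u(g)-v(g_{\le k-1})\big)^2.\qedhere
\]
\end{proof}

From now on $g$ is uniform in this set $\mH$. We denote the law of $g_{\le i}$ by $\nu_i$ and put $P:=\nu_1$. Each $\nu_i$ is invariant, and any $i$ distinct entries of $g$ have law $\nu_i$.

\begin{lemma}\label{lem:indep}
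We have $\TV(\nu_j,\nu_{j-1}\otimes P)\le4\alpha$.
\end{lemma}
\begin{proof}
Write $g=(x,y)$ with $y\in M$, and fix a set $\mathcal T\subseteq M^{j-1}\times M$. For $b\in M$ let $f_b$ be the indicator function of $\{a:(a,b)\in\mathcal T\}$, and let $m(b):=\E f_b(g_{\le j-1})$. The law of $g$ is preserved by $G_{k-1}$ acting on $x$ alone. Therefore
\begin{equation}\label{eq:test}
\nu_j(\mathcal T)-(\nu_{j-1}\otimes P)(\mathcal T)=\E\big[f_y'(x)-m(y)\big].
\end{equation}

Fix $b\in M$. By Lemma~\ref{lem:sample}, $f_b''(g)$ is the conditional expectation of $f_b'(x)$ given the orbit of $g$, and $\E(f_b'(x)-f_b''(g))^2\le q^{j-k}$. The function $f_b''$ is invariant and has mean $m(b)$, so Lemma~\ref{lem:expander}(ii) bounds its variance by $32L^2\alpha^{-2}q^{j-k}$. Adding the two terms,
\[
\E\big(f_b'(x)-m(b)\big)^2\le33L^2\alpha^{-2}q^{j-k}\qquad\text{for every }b\in M.
\]

Given $x$ with $d_\mH(x)>d_0$, the entry $y$ takes each value with probability at most $1/d_0$. Summing over $b$ and using \eqref{eq:hyp}, we get
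\[
\E\big[(f_y'(x)-m(y))^2;\ d_\mH(x)>d_0\big]\le\frac{|M|}{d_0}\cdot33L^2\alpha^{-2}q^{j-k}\le\alpha^2 .
\]
By Lemma~\ref{lem:expander}(i), $\PP(d_\mH(x)\le d_0)\le3\alpha$. So the right side of \eqref{eq:test} has absolute value at most $\alpha+3\alpha$.
\end{proof}

\begin{lemma}\label{lem:subgroup}
Let $j\ge2$ and $0<\eta\le1/80$. Let $\nu$ be an invariant distribution on $M^j$ with marginals $\nu_i$ and $P=\nu_1$, and suppose $\TV(\nu,\nu_{j-1}\otimes P)\le\eta$. Then there is a submodule $U$ with $P(U)\ge1-4\eta$ such that the support of $\nu$ contains at least $(1-108\eta)|U|^j$ elements of $U^j$.
\end{lemma}
\begin{proof}
Let $\tau(b)$ be the total variation distance between $P$ and its translate by $b$. Then $\tau(-b)=\tau(b)$ and $\tau(a+b)\le\tau(a)+\tau(b)$. For $r\in R$, the map $(a,b)\mapsto(a+rb,b)$ preserves $\nu_2$, and $\TV(\nu_2,P\otimes P)\le\eta$. So this map moves $P\otimes P$ by at most $2\eta$, that is,
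\begin{equation}\label{eq:tau}
\E_{b\sim P}\,\tau(rb)\le2\eta\qquad\text{for all }r\in R.
\end{equation}
In particular $S:=\{a:\tau(a)\le10\eta\}$ satisfies $P(S)\ge4/5$.

Define $U:=\{b:\tau(b)\le1/2\}$. For $b\in U$ we have $P(S+b)\ge3/10$, so $S+b$ meets $S$, and thus $\tau(b)\le20\eta$. Since $40\eta\le1/2$, the set $U$ is a subgroup. By \eqref{eq:tau}, $P\{b:rb\in U\}\ge1-4\eta$ for all $r$, and in particular $P(U)\ge1-4\eta$. Let $P_U$ be the uniform distribution on $U$. The convolution $P*P_U$ is within $20\eta$ of $P$ and within $4\eta$ of $P_U$, so $\TV(P,P_U)\le24\eta$. Consequently the subgroup $\{b\in U:rb\in U\}$ has relative size at least $1-28\eta>1/2$ and equals $U$. Hence $U$ is a submodule.

Next we show that
\begin{equation}\label{eq:inside}
\nu(M^j\setminus U^j)\le8\eta .
\end{equation}
The tuples whose last entry is outside $U$ have mass at most $4\eta$. For any other tuple outside $U^j$, add the first entry that is outside $U$ to the last entry. This is a mass-preserving injection into the former set, which proves \eqref{eq:inside}.

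Now consider the invariant unit vector $\psi:=\sqrt\nu\in\ell^2(M^j)$. We have
\[
\big\|\psi-\sqrt{\nu_{j-1}\otimes P_U}\big\|_2^2\le2\,\TV(\nu,\nu_{j-1}\otimes P_U)\le50\eta,
\]
and the second function is unchanged by translating the last entry by $U$. So the characters $(\chi_1,\dots,\chi_j)$ of $M^j$ with $\chi_j|_U\ne1$ carry squared Fourier mass at most $50\eta$ of $\psi$. Take any other character that is nontrivial on $U^j$. Let $i$ be minimal with $\chi_i|_U\neq1$, and replace $\chi_j$ by $\chi_i\chi_j$. This is an injection into the former set. It preserves the Fourier coefficient, because $\psi$ is invariant under adding the $j$-th entry to the $i$-th.

Thus $\psi$ is within squared distance $100\eta$ of a function that is constant on the cosets of $U^j$. By \eqref{eq:inside}, it is within squared distance $108\eta$ of a multiple of $1_{U^j}$. Finally, by Cauchy--Schwarz,
\[
1-108\eta\le\frac{\langle\psi,1_{U^j}\rangle^2}{|U|^j}\le\frac{|\operatorname{supp}(\nu)\cap U^j|}{|U|^j}.\qedhere
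\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:indep}, we may apply Lemma~\ref{lem:subgroup} to $\nu_j$ with $\eta=4\alpha=\varepsilon/108$. The support of $\nu_j$ lies in $\mF_j$, so $p_j(U)\ge1-\varepsilon$. For the index, Lemma~\ref{lem:expander}(i) gives
\[
\frac34\le\PP(g_k\in U)\le\frac1{|\mH|}\sum_x\min\{d_\mH(x),|U|\}\le3\alpha\max\Big\{1,\frac{|U|}{d_0}\Big\}.
\]
As $3\alpha<3/4$, it follows that $|U|\ge d_0/(4\alpha)=|M|/(4\lambda)$.
\end{proof}

In the rest of the paper we write
\[
K:=2^{66}(k\log_2|M|)^2,
\]
where $k$ is the largest rank under consideration.

\begin{corollary}\label{cor:main}
For every hereditary family, $j\ge2$, $t\ge1$ and $k=j+t$, we have
\[
p_k\le K^t\prod_{i=1}^tq^{-\min\{i,z_j\}} .
\]
In particular, either $p_j(U)\ge9/10$ for some submodule $U$ of index less than $q^t$, or
\[
p_{j+t}\le K^tq^{-t(t+1)/2}.
\]
\end{corollary}
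\begin{proof}
We may assume $p_k>0$. Let $1\le i\le t$ and $\lambda=p_{j+i-1}/p_{j+i}$. If $q^i\ge K\lambda$, then Theorem~\ref{thm:main} with $\varepsilon=1/10$ gives $q^{z_j}\le4\lambda$. Otherwise $q^i<K\lambda$. In both cases $\lambda^{-1}\le Kq^{-\min\{i,z_j\}}$, and we multiply over $i$.
\end{proof}

\section{The asymptotics for an arbitrary metric}
Corollary~\ref{cor:main} has an elementary converse, and together they describe the density from both sides.

\begin{theorem}\label{thm:two}
Let $R$ be local, let $D$ be any translation-invariant distance on $R^n$, and let $z_k$ refer to the family \eqref{eq:family}. For $1\le t\le k-2$ and $k\le n$,
\[
\frac t2\min\{t,z_{k-t}\}-t\log_qK-2\ \le\ \log_q\frac1{\delta^D(k,d)}\ \le\ k\,z_k+1 .
\]
\end{theorem}
\begin{proof}
We have $\min\{i,z\}\ge\frac it\min\{t,z\}$ for $i\le t$, so the left inequality follows from Corollary~\ref{cor:main} and \eqref{eq:compare}. For the right one, use $p_k\ge[M:U]^{-k}p_k(U)$ with a submodule attaining $z_k$.
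\end{proof}

Taking $t$ linear in $n$, we find that every decay rate between $q^{-n\log n}$ and $q^{-o(n^2)}$ is accounted for by a single submodule.

\begin{corollary}
Fix a local ring $R$, rates $0<\rho'<\rho<1$, and a function $f$ with $\log n\le f(n)=o(n)$. Consider any sequence of translation-invariant distances $D$ on $R^n$ and of values $d$. As $n\to\infty$,
\[
z_{\lfloor\rho n\rfloor}=O(f(n))\ \Longrightarrow\ \delta^D(\lfloor\rho n\rfloor,d)\ge q^{-O(nf(n))}\ \Longrightarrow\ z_{\lfloor\rho'n\rfloor}=O(f(n)).
\]
\end{corollary}

Over a field, $z_j$ can be bounded in terms of volumes of balls. This is where the second moment bound of \cite{GR} enters.

\begin{theorem}\label{thm:volume}
Let $M$ be a vector space over $\F_q$, and let $B\subseteq M\setminus\{0\}$ be closed under multiplication by nonzero scalars. Let $j\ge2$, $t\ge1$ and $j+t\le k\le\dim M$. Suppose that
\[
|B\cap U|\ge\tfrac14\,q^{1-j}|U|\qquad\text{for every subspace $U$ of codimension less than $t$.}
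\]
Then the proportion of $k$-dimensional subspaces that are disjoint from $B$ is at most $4K^tq^{-t(t+1)/2}$.
\end{theorem}
\begin{proof}
Consider the hereditary family of bases of subspaces disjoint from $B$. Let $U$ have codimension less than $t$, so that $\dim U>j$. Let $X$ count the lines of $B\cup\{0\}$ in a uniform $j$-dimensional subspace of $U$. Then
\[
\mu:=\E X=\frac{|B\cap U|}{q-1}\cdot\frac{q^j-1}{|U|-1}\ge\frac14 .
\]
Two distinct lines are negatively correlated, so $\E X^2\le\mu+\mu^2$. Hence $p_j(U)\le\PP(X=0)\le1/(1+\mu)\le4/5$. Now apply Corollary~\ref{cor:main}, together with $p_k\le p_{j+t}$ and \eqref{eq:compare}.
\end{proof}

\begin{example}
The constant $1/2$ is optimal, even for metrics that are invariant under nonzero scalars. Let $\varphi$ be the hyperbolic quadratic form on $\F_q^{2n}$. Give $x\ne0$ the weight $1$ if $\varphi(x)\neq0$ and the weight $2$ otherwise. This defines a metric whose codes of distance $2$ are the totally singular subspaces. Choosing a basis one vector at a time gives, for $k\le n$,
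\[
p_k=\prod_{i=0}^{k-1}\frac{q^i(q^{n-i}-1)(q^{n-i-1}+1)}{q^{2n}}\ge q^{-k(k+1)/2}.
\]
A subspace of codimension less than $n$ is not totally singular, so $\varphi$ is nonzero on at least a quarter of it. Hence $z_2\ge n$, and Corollary~\ref{cor:main} gives $p_k\le K^{k-2}q^{-(k-1)(k-2)/2}$. For $\log n\ll k\le n$ both bounds equal $q^{-(1+o(1))k^2/2}$.
\end{example}

\section{Hamming, Lee and homogeneous metric codes}\label{sec:add}
Let $w:R\to[0,1]$ satisfy $w(0)=0$, and extend it to $R^n$ by summing over the coordinates. We write $p_k(d)$ for the density of the family \eqref{eq:family} with $D(x,y)=w(x-y)$. No relation between $w$ and scalar multiplication is needed.

\begin{theorem}\label{thm:additive}
Let $R$ be any finite commutative ring, $j\ge2$ and $1\le t<d$. If $p_j(d-t)<9/10$, then
\[
p_{j+t}(d)\le K^tq^{-t(t+1)/2}.
\]
\end{theorem}
\begin{proof}
Let $U\subseteq R^n$ have index less than $q^t$, and consider the ideals
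\[
J_i:=\{x_i:x\in U,\ x_1=\dots=x_{i-1}=0\}.
\]
Then $|U|=\prod_i|J_i|$. Every proper ideal has index at least $q$, so $I:=\{i:J_i\ne R\}$ has fewer than $t$ elements. For each $i\notin I$, the module $U$ contains a word whose first nonzero entry is a $1$ in position $i$. Hence $U$ projects onto the coordinates outside $I$.

Take a uniform $g\in U^j$ and resample its coordinates in $I$ uniformly. The result $g'$ is uniform in $(R^n)^j$, and $w(ag')\ge w(ag)-t$ for all $a$. So the density in $U$ for distance $d$ is at most $p_j(d-t)<9/10$, and Corollary~\ref{cor:main} applies.
\end{proof}

The same proof applies to list decoding with a given list size, with the decoding radius in place of $d$. This property is also hereditary, and changing $t$ coordinates lowers the radius by at most $t$.

We now compare with the GV bound. For a nonzero ideal $J$ and $\omega>0$, let $H_J(\omega)$ be the largest entropy of a $J$-valued random variable $X$ with $\E w(X)\le\omega$. The GV rate is $\rho_{\mathrm{GV}}(\omega):=1-H_R(\omega)/\log|R|$. The need to consider all ideals is familiar from the study of group codes, see \cite{Como}.

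\begin{theorem}
Let $R$ be a finite chain ring, and let $w$ be the Hamming weight, the homogeneous weight or, for $R=\mathbb Z/p^s\mathbb Z$, the Lee weight, scaled to take values in $[0,1]$. For $\omega>0$ and $\rho_{\mathrm{GV}}(\omega)<\rho\le1$ there is $c>0$ such that, for all large $n$,
\[
\delta^D(\lceil\rho n\rceil,\omega n)\le q^{-cn^2}.
\]
\end{theorem}
\begin{proof}
The function $H_R$ is concave, hence continuous on $(0,\infty)$. Choose $\tau>0$ such that $\omega':=\omega-2\tau>0$ and $\rho-\tau>\rho_{\mathrm{GV}}(\omega')$. Put $t=\lfloor\tau n\rfloor$ and $j=\lceil\rho n\rceil-t$. By Theorem~\ref{thm:additive} and \eqref{eq:compare}, it suffices to prove that $p_j(\omega n-t)\to0$.

Each of the three distances is proportional to the Hamming distance between the images under some map. For the homogeneous weight this is the Gray map \cite{GS}. For the Lee weight, send $a$ to the indicator vector of $a+\{1,\dots,\lfloor p^s/2\rfloor\}$. Hence the matrix $(e^{-\beta w(a-b)})_{a,b\in R}$ is positive semidefinite for all $\beta\ge0$. By Cauchy--Schwarz, the sum of $e^{-\beta w}$ over a coset of an ideal $J$ is at most its sum over $J$. So any $X$ with $\E w(X)\le\omega'$ satisfies
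\begin{equation}\label{eq:coset}
H(X\mid X\bmod J)\le\inf_{\beta\ge0}\Big(\beta\omega'+\log\sum_{x\in J}e^{-\beta w(x)}\Big)=H_J(\omega').
\end{equation}
Choose an ideal $I\neq0$ that maximizes $h:=H_I(\omega')/\log|I|$, and let $X$ attain $H_I(\omega')$. Then $h>1-\rho+\tau$, and \eqref{eq:coset} gives $H(X\bmod J)\ge h\log|I/J|$ for all ideals $J\subsetneq I$.

Let $T\subseteq I^n$ be a type class whose type is within $O(1/n)$ of the law of $X$. For large $n$, its words have weight less than $\omega n-t$. Its image $T_J$ modulo $J$ has size at least $|I/J|^{hn-o(n)}$, and all fibres of $T\to T_J$ have the same size.

Multiplication by a generator of $I$ identifies $I$ with a quotient ring of $R$. Multiplying a uniform generator matrix by this element gives a uniform $j\times n$ matrix $g$ over that quotient. Let $Y$ count the rows $a$ over the quotient that have a unit entry and satisfy $ag\in T$. Then $\E Y\ge\frac12|I|^{j-n}|T|$.

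Fix such a row $a$ and the position of a unit in it. Any other row is $a'=ra+a''$, where $a''$ vanishes in this position. If the entries of $a''$ generate the ideal corresponding to $J\subseteq I$, then $a'g$ is uniform on a coset of $J^n$ given $ag$. For $J=I$ the two words are independent. For $J\subsetneq I$ there are at most $|R||J|^j$ rows $a'$, and each has conditional probability at most $|T|/(|T_J||J|^n)$ of giving a word of $T$. Therefore
\[
\PP(Y=0)\le\frac{\Var Y}{(\E Y)^2}\le2|R|\sum_{J\subsetneq I}\frac{|I/J|^{n-j}}{|T_J|}.
\]
This tends to $0$, since $n-j\le(1-\rho+\tau)n$ and $h>1-\rho+\tau$.
\end{proof}

\section{Rank metric codes}\label{sec:rank}
Let $R$ be a finite chain ring with maximal ideal $\langle\gamma\rangle$ of nilpotency index $s$. Let $S$ be its Galois extension of degree $m$, and let $\bar S\subseteq S$ be the subextension of degree $\ell$, where $\ell\mid m$. The rank of $x\in S^n$ is the least number of generators of the $R$-module spanned by its entries \cite{KM}. As in \cite{HWW}, we consider the proportion $\delta^{\rk}(k,\ell,d)$ of free $\bar S$-submodules of $S^n$ of rank $k$ that have minimum rank distance at least $d$. We assume $2\le d\le\min\{m,n\}$ and put
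\[
r:=d-1,\qquad\theta:=r(\min\{m,n\}-r).
\]

This density does not depend on $s$. Indeed, every nonzero word of a free code $C$ has a nonzero multiple $\gamma^ix\in\gamma^{s-1}C$, whose rank is not larger. The rank of $\gamma^{s-1}x$ equals that of the reduction of $x$ modulo $\gamma$. So $C$ and its reduction have the same distance, and all subspaces have equally many free lifts. We may therefore take $R=\F_q$. The next statement shows that no subspace of moderate codimension is short of matrices of rank $r$.

\begin{proposition}\label{prop:rank}
Let $U\subseteq\F_q^{m\times n}$ be a subspace of codimension $c$. Suppose that $c\le\theta-2r$, or that $q\ge4$ and $c\le\theta$. Then $U$ contains at least $\frac13q^{r(m+n-r)-c}$ matrices of rank $r$.
\end{proposition}
\begin{proof}
Let $X_i:=\sum_{a\le i}u_av_a^\top$ with independent uniform $u_a\in\F_q^m$ and $v_a\in\F_q^n$. By orthogonality of characters,
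\[
\pi_i:=\PP(X_i\in U)=\E_{Y\in U^\perp}\,q^{-i\rk Y}.
\]
The term $Y=0$ gives $\pi_r\ge q^{-c}$, and Jensen's inequality gives $\pi_{r-1}\le\pi_r^{1-1/r}\le q^{c/r}\pi_r$.

If $\rk X_r<r$, then the $u_a$ or the $v_a$ satisfy a nontrivial linear relation. A fixed relation holds with probability $q^{-m}$, respectively $q^{-n}$, and conditionally on it $X_r$ has the law of $X_{r-1}$. Hence
\[
\PP(X_r\in U,\ \rk X_r<r)\le\frac{q^r-1}{q-1}(q^{-m}+q^{-n})\,\pi_{r-1}\le\frac{2q^{(c-\theta)/r}}{q-1}\,\pi_r\le\frac23\pi_r .
\]
Each matrix of rank $r$ equals $X_r$ with probability $|\GL_r(\F_q)|q^{-r(m+n)}\le q^{-r(m+n-r)}$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:rank}
Let $j:=\lceil(m-r)(n-r)/\ell\rceil+1$ and $1\le t\le k-j$, and suppose that $q\ge4$ or $\ell t\le\theta-2r$. Then, over every finite chain ring with residue field $\F_q$,
\[
\delta^{\rk}(k,\ell,d)\le4K^tq^{-\ell t(t+1)/2},\qquad K=2^{66}(kmn\log_2q)^2 .
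\]
\end{theorem}
\begin{proof}
We may assume that the density is positive. The Singleton bound $\ell k\le\max\{m,n\}(\min\{m,n\}-r)$ then gives $\ell t\le\theta$. Let $B$ be the set of nonzero words of rank at most $r$, which is closed under multiplication by $\F_{q^\ell}^*$. By Proposition~\ref{prop:rank}, every $\F_{q^\ell}$-subspace $U$ of codimension less than $t$ satisfies
\[
|B\cap U|\ge\tfrac13q^{-(m-r)(n-r)}|U|\ge\tfrac13q^{\ell(1-j)}|U| .
\]
Now apply Theorem~\ref{thm:volume} over $\F_{q^\ell}$.
\end{proof}

Let $\ell=1$. If $q\to\infty$ and the other parameters are fixed, we take $t=k-j$ and obtain the bound $q^{-t(t+1)/2+o(1)}$, in place of the general bound $O(q^{-t})$ from \cite{GR,ADKL}. For MRD codes we have $t=\theta-1$, so the exponent $\theta-1$ is replaced by $\theta(\theta-1)/2$. If instead $q$ is fixed, $m=n\to\infty$, $d=\lfloor\omega n\rfloor$ and $k=\lfloor\rho n^2\rfloor$ with $(1-\omega)^2<\rho\le1-\omega$, then
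\[
\delta^{\rk}(k,1,d)\le q^{-(1/2-o(1))(\rho-(1-\omega)^2)^2n^4}.
\]

For square MRD codes of full rank, which correspond to semifields \cite{GRSZ}, it is better to apply Theorem~\ref{thm:volume} once for each basis matrix.

\begin{theorem}
The number of bilinear multiplications on $\F_q^n$ without zero divisors is at most $q^{5n^3/6+O(n^2\log n)}$, with an absolute implied constant. The same bound therefore holds for the number of semifields of dimension $n$ over $\F_q$.
\end{theorem}
\begin{proof}
We count the tuples $(A_1,\dots,A_n)$ of $n\times n$ matrices all of whose nontrivial linear combinations are invertible. Fix $A_1,\dots,A_b$ with $2\le b\le n-1$. The graphs of the $q^b$ matrices in their span are $n$-dimensional subspaces of $\F_q^{2n}$ that pairwise meet only in $0$. Let $B$ be the set of their nonzero vectors. The graph of $A_{b+1}$ must be disjoint from $B$.

A subspace $U$ of codimension $c<n$ satisfies
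\[
|B\cap U|\ge q^b(q^{n-c}-1)\ge\tfrac12q^{b-n}|U| .
\]
So Theorem~\ref{thm:volume} applies with $k=n$, $j=n-b+1$ and $t=b-1$. There are at most $4q^{n^2}$ subspaces of dimension $n$ in $\F_q^{2n}$, which leaves at most $16K^nq^{n^2-\binom b2}$ choices for $A_{b+1}$. This bound is trivially true for $b\le1$ as well. We multiply over $b$ and use $\sum_{b<n}\binom b2=\binom n3$ and $\log_qK=O(\log n)$.
\end{proof}

\section{Concluding Remarks}
A hereditary property of codes over a finite commutative ring is either typical inside a large submodule, after a small loss of rank, or its density decays at least as fast as that of totally singular codes, up to the factor $K^t$. For a given metric, bounding the density thus reduces to checking that no submodule of small index is unusually good.

Because of the factor $K^t$, the bounds only take effect once $q^t$ exceeds a fixed power of $k\log|M|$. We do not know whether $K$ can be replaced by an absolute constant. The exponent $t^2/2$ is optimal over the class of all metrics, but it need not be so for a particular one. For example, $3\times3$ MRD codes of distance $3$ have density of order $q^{-3}$ \cite{GL}, whereas Theorem~\ref{thm:rank} gives $q^{-1+o(1)}$. Likewise we do not expect the constant $5/6$ to be optimal, and we have not been able to show that there are only $q^{o(n^3)}$ semifields of dimension $n$ over a fixed field.

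\end{document}
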